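# A DISCOUNTED BANDIT PROBLEM MADE HARDER BY CONSTRAINTS ON THE NUMBER OF PULLS

Claude

*Autonomous unpublished manuscript*

**Abstract** A bandit problem with $m$ unknown arms, $q\ge1$ known arms and $n\ge m$ stages is studied. Each arm may have a limit on its number of pulls, and the cost of stage $t$ has a nonincreasing weight $b_t$. The costs are exponential, or have similarly light tails, with means in $[1,2]$. The minimax regret is evaluated for the least favorable limits and known means. When the first $m$ weights are equal, its order is $\sqrt m\,\max_t\sqrt t\,b_t$ if there are no limits, $\sqrt m\,(\sum_t b_t^2)^{1/2}$ if only known arms are limited and $q>\log_2n$, and $\sqrt m\sum_t b_t/\sqrt t$ if all arms may be limited and $n$ is at most a fixed power of $m$. Corresponding formulas are proved for all nonincreasing weights. Limits can therefore multiply the regret by a factor of order $\log n$, and by no more, although they cannot raise its order for regular weights. If only known arms are limited and $n\ge64^qm$, ignorance of the weights costs a worst-case factor of order exactly $q^{1/4}$.

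## 1. Introduction

Consider $m$ arms whose cost distributions are unknown and $q$ arms whose cost distributions are known. One arm is pulled at each of $n$ stages, and every arm has a limit on the number of times it can be used. The cost of stage $t$ is multiplied by a weight $b_t$, where $b_1\ge\cdots\ge b_n\ge0$. Someone who knew all the means would use up the arms in increasing order of mean cost. The regret of a strategy is the amount by which its expected weighted cost exceeds that of this schedule.

For $m=q=1$ this is the model of Hamada and Ross [8], whose discount factors are $\beta_j=b_{n-j+1}$. The limits represent, for example, stocks of drugs or lives of tools, and $\beta_j=j$ gives total flowtime. Hamada and Ross study Bayes strategies, with particular attention to weights that are regular in the sense of Berry and Fristedt [4]. They observe that, for equal weights, the constrained problem reduces to an unconstrained one. We ask how far this observation extends, in the weak form that constraints do not raise the order of the worst-case regret.

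For light-tailed costs with means in $[1,2]$, it extends to two arms with any nonincreasing weights, and to any number of arms with regular weights. It fails in general, and the size of the failure depends on which arms are constrained. When the first $m$ weights are equal, the orders are
$$\sqrt m\,\max_t\sqrt t\,b_t,\qquad \sqrt m\Big(\sum_tb_t^2\Big)^{1/2},\qquad \sqrt m\sum_t\frac{b_t}{\sqrt t}$$
for no constraints, constraints on the known arms, and constraints on all arms, respectively. The second formula is for $q>\log_2n$, and we also find the order for every smaller $q$. The third is always an upper bound, and is attained when $n$ is at most a fixed power of $m$. For $m\ge2$ and longer horizons, we do not determine the third order for all weights.

The reason for the difference is as follows. Without limits, an arm is hard to compare with the best arm at only one time scale. With limits, the best available arm deteriorates, and the same arm can be hard to classify at many time scales.

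For equal weights and no limits, the order $\sqrt{mn}$ is due to Auer et al. [2] and Audibert and Bubeck [1]. Limits on pulls are a special case of knapsack constraints [3]. They may also be viewed as rewards that decay with use, for which Seznec et al. [12] obtained the unconstrained order up to a factor $\sqrt{\log n}$. These results concern equal weights, and bounds that lose logarithmic factors cannot separate the three orders above.

The flowtime problem with $m$ classes of exponential jobs was solved for gamma priors by Hamada and Glazebrook [7]. For $k$ jobs per class, Merlis et al. [11] gave a regret bound which is $O(m^2k^{3/2}\sqrt{\log(mk)})$ for bounded means, and a lower bound of order $k^{3/2}$ for $m=2$. As a by-product we obtain the exact order $m^2k^{3/2}$ for means in $[1,2]$.

Section 2 defines the quantities to be estimated. Section 3 constructs two strategies and proves the upper bounds. Section 4 proves the lower bounds with exponential distributions, determines the cost of not knowing the weights, and treats special cases.

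## 2. Formulation by minimax regret.

Throughout, $1\le m\le n$, $q\ge1$, $b_1>0$, and $b_t=0$ for $t>n$. Arms $1,\dots,m$ are unknown. The limits are nonnegative integers whose sum is at least $n$. An arm is *available* until its limit is reached, and is *unconstrained* if its limit is at least $n$. The limits and the distributions of the known arms form the *configuration*. A strategy may be randomized. It may depend on the configuration and, unless stated otherwise, on the weights.

All costs are independent, and those of one arm are identically distributed. The cost $Z$ of each arm satisfies the following assumptions.

$A_1$: $1\le EZ\le2$.

$A_2$: $E\exp\{s(Z-EZ)\}\le\exp(4s^2)$ for $|s|\le1/4$.

An exponential distribution satisfying $A_1$ also satisfies $A_2$, since $-x-\log(1-x)\le x^2$ for $|x|\le1/2$. We work with the *saving* $2-Z$. From now on, the *mean* $\mu_i\in[0,1]$ of an arm is its mean saving.

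We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. The $L^p$ norm of a random variable is $\|\cdot\|_p$, and $C_p$ denotes constants depending only on $p$.

List all permitted pulls in a fixed order of nonincreasing mean, and let $\mu_{(t)}$ be the mean of the $t$-th. If $I_t$ is the arm pulled at stage $t$, put
$$R_T=\sum_{t=1}^T(\mu_{(t)}-\mu_{I_t}),$$
so that $0\le R_T\le T$. The regret is
$$E\sum_{t=1}^nb_t(\mu_{(t)}-\mu_{I_t})=\sum_{T=1}^n(b_T-b_{T+1})ER_T.\tag{1}$$

The minimax regret of a configuration is the infimum over strategies of the supremum of (1) over distributions of the unknown arms satisfying $A_1$ and $A_2$. Its supremum over configurations is denoted by

- $G_0$ when all arms are unconstrained;
- $G_1$ when the unknown arms are unconstrained;
- $G_2$ when the limits are arbitrary.

Thus $G_0\le G_1\le G_2$.

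Little can be learned in the first $m$ stages, so we separate them by putting
$$B=b_1+\cdots+b_m,\qquad \bar b_t=\min\{b_t,b_m\},\qquad \delta_T=\bar b_T-\bar b_{T+1}.$$
Both $\bar b_t$ and $b_t-\bar b_t$ are nonincreasing. Hence
$$\sum_T\delta_TER_T\ \le\ \text{regret}\ \le\ B+\sum_T\delta_TER_T.\tag{2}$$

*Period* $r$, for $r=0,1,\dots$, consists of the stages $2^r\le t<2^{r+1}$. Let
$$d_r=2^{r/2}\,\bar b_{2^r},\qquad D_q=\max_{|Q|\le q}\Big(\sum_{r\in Q}d_r^2\Big)^{1/2},\qquad D_*=\sum_rd_r,\qquad \lambda_r=\sqrt{m2^{-r}}.$$
Monotonicity of $\bar b_t$ and summation by parts give
$$D_1\asymp\max_t\sqrt t\,\bar b_t,\qquad D_*\asymp\sum_t\frac{\bar b_t}{\sqrt t}\asymp\sum_T\delta_T\sqrt T.\tag{3}$$
Similarly, $D_q\asymp(\sum_t\bar b_t^2)^{1/2}$ if $q>\log_2n$. Taking $r$ with $2^r\le m<2^{r+1}$ shows that
$$b_m\le\sqrt{2/m}\,D_1.\tag{4}$$

The first lemma gives two expressions for $R_T$, one for upper bounds and one for lower bounds.

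**LEMMA 1.** *Fix $T\le n$.*

*(i) For $t\le T$, let $O_t$ consist of the first $T-t+1$ pulls in the list that are unused before stage $t$, and let $\theta_t$ be their smallest mean. Then $O_t\subset O_1$ and*
$$R_T=\sum_{t=1}^T(\theta_t-\mu_{I_t})^+.$$

*(ii) Let $S(x)$ be the total limit of the arms with mean greater than $x$, and let $N(x,T)$ be the number of their pulls in the first $T$ stages. Then*
$$R_T=\int_0^1\big[\min\{T,S(x)\}-N(x,T)\big]\,dx,$$
*and the integrand is nonnegative.*

PROOF. Put $O_{T+1}=\emptyset$. Add the means of the pulls made before stage $t$ to those in $O_t$. If the pull at stage $t$ belongs to $O_t$, then $O_{t+1}$ is obtained by deleting it, and the total is unchanged. Otherwise $O_{t+1}$ is obtained by deleting the last member of $O_t$, and the total falls by $\theta_t-\mu_{I_t}\ge0$. Its whole decrease is $R_T$, which proves (i). For (ii), write each mean as $\int_0^1\mathbf 1\{\mu>x\}\,dx$. □

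We also need a slowly varying majorant of $d_r$. When $b_m>0$, let
$$\tilde d_r=\max_{u\ge0}d_u2^{-|u-r|/4}.$$
Then $\tilde d_r\ge d_r$ and $2^{-1/4}\le\tilde d_{r+1}/\tilde d_r\le2^{1/4}$. Call $r$ a *peak* if $\tilde d_r=d_r$.

**LEMMA 2.** *Suppose that $b_m>0$.*

*(i) For each set $Q$ of at most $q$ indices, there is a set $V$ of at most $q$ peaks such that $\sum_{r\in Q}\tilde d_r^{\,2}\le6\sum_{r\in V}d_r^2$.*

*(ii) If $r$ is a peak, then $\sum_{2^r\le T<2^{r+4}}\delta_T\ge2^{-r/2}d_r/2$.*

PROOF. By the triangle inequality, an index $u$ attaining the maximum in $\tilde d_r$ is a peak. Choose one for each $r\in Q$. Then (i) follows from $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$. At a peak, $d_{r+4}\le2d_r$, so $\bar b_{2^{r+4}}\le\bar b_{2^r}/2$. This gives (ii). □

## 3. Strategies and upper bounds.

For $y>0$, let
$$\chi(y)=\max\{y^{-5/8},y^{-1/4}\},\qquad \varphi(y)=\max\{y^{-3/4},y^{-1/4}\}.$$
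Then $\chi\le\varphi$, and for $\xi\ge0$ and $z>0$,
$$\xi\chi(y)-\varphi(y)\le\xi^6,\tag{5}$$
$$\varphi(y)\ge z\ \text{ implies }\ y\le\max\{z^{-4},z^{-4/3}\}.\tag{6}$$
For $y\ge1$, the left side of (5) is at most $(\xi-1)^+$. For $y<1$, it is positive only if $y^{-1/8}<\xi$, and then $\xi\chi(y)\le\xi^6$.

**LEMMA 3.** *Suppose that nonnegative random variables $e_1,e_2,\dots$ and a number $\sigma>0$ satisfy*
$$\Big\|\max_{J\le j<2J}e_j\Big\|_p\le C_p\,\sigma J^{-1/2}\quad\text{for all real }J>0\text{ and }p\ge1,\tag{7}$$
*where an empty maximum is zero. Then, for every $h>0$, the variable*
$$\xi=\sup_j\frac{e_j}{\sigma h^{-1/2}\chi(j/h)}$$
*satisfies $\|\xi\|_p\le C_p$.*

*Condition (7) holds with $\sigma=1$ for $e_j=\min\{1,|\eta_1+\cdots+\eta_j|/j\}$, if the $\eta_j$ are martingale differences satisfying the bound in $A_2$ conditionally on the past.*

PROOF. For $v\in\mathbb Z$, the part of the supremum with $2^vh\le j<2^{v+1}h$ has norm at most $C_p2^{-v/2}/\chi(2^{v+1})\le2C_p2^{-|v|/8}$. Summing over $v$ proves the first assertion.

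For $0<x\le1$ and $s=\pm x/8$, the process $\exp\{s(\eta_1+\cdots+\eta_j)-4s^2j\}$ is a nonnegative supermartingale. Its maximal inequality gives
$$P\Big(\sup_{j\ge J}e_j>x\Big)\le2e^{-Jx^2/16}.$$
This also holds for $x>1$, and integration gives (7). □

Generate in advance an infinite sequence of savings for each unknown arm. Let $\hat\mu_{i,j}$ be the average of the first $j$ savings of arm $i$, projected onto $[0,1]$. Put $h_r=2^r/m=\lambda_r^{-2}$. By Lemma 3,
$$|\hat\mu_{i,j}-\mu_i|\le\xi_{i,r}\lambda_r\chi(j/h_r)\quad\text{for all }j\ge1,$$
where $\|\xi_{i,r}\|_p\le C_p$ and $\xi_{1,r},\dots,\xi_{m,r}$ are independent. Fix an absolute constant $K\ge1$ such that always $P(\xi_{i,r}\le K/2)\ge1/2$.

The strategy $\pi^0$ pulls an available arm of largest index. The index of a known arm is its mean. In period $r$, the index of an unknown arm with $j$ observations is infinite if $j=0$, and otherwise is
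$$U_i=\hat\mu_{i,j}+K\lambda_r\varphi(j/h_r).$$
By (5), for $j\ge1$,
$$\mu_i-\lambda_r\xi_{i,r}^6\le U_i\le\mu_i+(K+\xi_{i,r})\lambda_r\varphi(j/h_r).\tag{8}$$
This strategy uses neither $n$ nor the weights. The scale $h_r$ is that of the MOSS strategy [1] and its horizon-free version [6]. Bonuses that decay as a power of $j$ greater than $1/2$ appear in [5].

**LEMMA 4.** *In every configuration, $\pi^0$ satisfies $\|R_T\|_p\le C_p\sqrt{mT}$ for $T\le n$ and $p\ge1$.*

PROOF. We use Lemma 1(i). Attach to each pull in $O_1$ the number $\xi_{i,r}^6$ of its arm, or zero if the arm is known. Let $\zeta_r$ be the root mean square of these $T$ numbers. As $O_1$ is not random, $\|\zeta_r\|_p\le C_p$.

If $t$ is in period $r$, some member of $O_t$ carries a number at most $\zeta_r\sqrt{T/(T-t+1)}$. Its arm is available, so (8) gives
$$(\theta_t-\mu_{I_t})^+\le\lambda_r\zeta_r\sqrt{\frac{T}{T-t+1}}+o_t.$$
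Here $o_t=0$ for a known arm, $o_t=1$ for the first pull of an unknown arm, and $o_t=(K+\xi_{i,r})\lambda_r\varphi(j/h_r)$ for a pull of unknown arm $i$ after $j\ge1$ observations.

Since $\lambda_r\le\sqrt{2m/t}$ and $\sum_{t\le T}\{t(T-t+1)\}^{-1/2}\le4$, the sum of the first terms has norm at most $C_p\sqrt{mT}$. First pulls contribute at most $\min\{m,T\}\le\sqrt{mT}$.

Suppose that unknown arm $i$ is pulled $n_i$ times in period $r$. The sum of its values $\varphi(j/h_r)$ is at most
$$h_r\int_0^{n_i/h_r}\varphi(y)\,dy\le4h_r\{1+(n_i/h_r)^{3/4}\}.$$
Since $\sum_in_i/h_r\le m$, Hölder's inequality bounds the sum of the remaining $o_t$ in this period by
$$8\sqrt{m2^r}\,\Big\{\frac1m\sum_{i=1}^m(K+\xi_{i,r})^4\Big\}^{1/4}.$$
Its norm is at most $C_p\sqrt{m2^r}$. Summing over $2^r\le T$ completes the proof. □

Without constraints, the bound of Lemma 4 cannot be attained in many periods at once. The next lemma expresses this. Its proof uses the fact that the difficulty of an arm depends on the number of arms at least as good as it. A closely related idea underlies Lattimore's bounds for Gaussian arms [10].

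**LEMMA 5.** *Let $\pi^0$ run indefinitely on the unknown arms alone, without limits. Put $\mu^*=\max_{i\le m}\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Then*
$$E\sum_{t=1}^\infty\frac{\Delta_{I_t}}{\sqrt t}\lesssim\sqrt m.$$

PROOF. Number the arms so that $0=\Delta_1\le\cdots\le\Delta_m$. The first pulls occupy stages $1,\dots,m$ and contribute at most $2\sqrt m$. We exclude them below.

Fix a period $r$ and omit its subscript. Call arm $i$ *good* if $\xi_i\le K/2$. A good arm has index at least $\mu_i+K\lambda\varphi(j/h)/2$. Let $\Gamma$ be the minimum of $\lambda\xi_1^6$ and the gaps $\Delta_i$ of the good arms. Throughout the period, the largest index is at least $\mu^*-\Gamma$.

*Pulls with $0<\Delta_i\le2\Gamma$.* Round the positive gaps down to powers of two, and let $x_1<x_2<\cdots$ be the distinct results. These pulls contribute at most
$$2^{r/2}\sum_s2x_s\mathbf 1\{\Gamma\ge x_s/2\}.$$
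At least $s-2$ arms have gaps below $x_s/2$. If $\Gamma\ge x_s/2$, none of them is good, and also $\xi_1^6\ge x_s/(2\lambda)$. Therefore
$$P(\Gamma\ge x_s/2)\lesssim\min\{2^{-s},(\lambda/x_s)^4\}\le2^{-s/2}\min\{1,(\lambda/x_s)^2\}.$$
As $2^{r/2}=\sqrt m/\lambda_r$, the expected contribution over all periods is
$$\lesssim\sqrt m\sum_s2^{-s/2}\sum_r\min\{x_s/\lambda_r,\ \lambda_r/x_s\}\lesssim\sqrt m.$$

*Pulls with $\Delta_i>2\Gamma$.* Suppose that arm $i$ is pulled after $j\ge1$ observations. Put $y=j/h$, $u=\Delta_i/\lambda$ and $L=2(K+\xi_i)$. By (8), $L\varphi(y)\ge u$. Hence (6) gives
$$y\le L^4\max\{u^{-4},u^{-4/3}\}.\tag{9}$$

Let $i'<i$ be a good arm with $hy'$ observations. Its index does not exceed that of $i$, so $\varphi(y')\le L\varphi(y)$. Since $y^{1/4}\varphi(y)$ is nonincreasing, $y'\ge y/L^4$. Let $M_i$ be one plus the number of good arms preceding $i$. There are fewer than $2mh$ observations in all, and so
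$$y\le2mL^4/M_i.\tag{10}$$
The variable $M_i-1$ is independent of $L$ and stochastically dominates a binomial variable with parameters $i-1$ and $1/2$. Thus $E(1/M_i)\le2/i$.

Different pulls of arm $i$ have different positive integers $j$. Their number is therefore at most $h$ times the smaller of the bounds (9) and (10). Since $h\Delta_i2^{-r/2}=u/\sqrt m$, their expected contribution is
$$\lesssim m^{-1/2}\min\big\{um/i,\ \max\{u^{-3},u^{-1/3}\}\big\}.$$
As $r$ varies, $u$ runs through a geometric progression of ratio $\sqrt2$. Splitting at $u=(i/m)^{1/4}$ shows that the sum over $r$ is $\lesssim m^{-1/2}(m/i)^{3/4}$. The sum of this over $i$ is at most $4\sqrt m$. □

We next construct a strategy for constrained known arms. It treats $\pi^0$ as a single arm and gives the known arms a margin of preference. Such a preference trades regret in one situation against regret in another, as in [9].

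Let $\rho_0,\rho_1,\dots$ be positive numbers with $\rho_{r+1}\le2^{1/4}\rho_r$, and put
$$\tau_r=\rho_r\lambda_r,\qquad g_r=m/\tau_r^2.$$
Then $\tau_{r+1}\le2^{-1/4}\tau_r$.

The strategy $\pi^\rho$ keeps a copy of $\pi^0$ which runs on the unknown arms alone and has its own clock. A *call* advances the copy by one pull. Let $\hat Y_j$ be the average saving in the first $j$ calls, projected onto $[0,1]$. Consider a stage in period $r$ after $j$ calls, and let $v$ be the largest mean of an available known arm. A call is made if $j=0$, if no known arm is available, or if
$$\hat Y_j+\tau_r\varphi(j/g_r)\ge v+\tau_r.\tag{11}$$
Otherwise the best available known arm is pulled. When $m=1$ we also allow a limit on the unknown arm. Once that limit is reached, the best available known arm is always pulled.

**LEMMA 6.** *If the unknown arms are unconstrained, or if $m=1$, the regret of $\pi^\rho$ is*
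$$\lesssim B+\sqrt m\Big\{D_1+\max_r\rho_rd_r+\max_{|Q|\le q}\sum_{r\in Q}\frac{d_r}{\rho_r}\Big\}.$$
*If all known arms are unconstrained, $q$ may be replaced by $1$.*

PROOF. Let $\ell_t$ be the largest available mean at stage $t$ minus $\mu_{I_t}$. By Lemma 1(i) and (2), it suffices to bound $E\sum_t\bar b_t\ell_t$. At a call, $\ell_t=\Delta_{I_t}+(v-\mu^*)^+$, where the second term is absent if no known arm is available. At a pull of a known arm, $\ell_t=(\mu^*-v)^+$. The exception is a stage after a sole unknown arm is exhausted; there $\ell_t=0$, and we ignore such stages.

Let $R'_j$ be the sum of the gaps in the first $j$ pulls of the copy. Then $|\hat Y_j-\mu^*|\le e_j+R'_j/j$, where $e_j$ is formed from the copy's centered observations as in Lemma 3. The sequence $R'_j$ is nondecreasing, so Lemmas 3 and 4 show that $|\hat Y_j-\mu^*|$ satisfies (7) with $\sigma=\sqrt m$. Hence
$$|\hat Y_j-\mu^*|\le\omega_r\tau_r\chi(j/g_r)\quad\text{for all }j\ge1,\qquad\|\omega_r\|_p\le C_p.\tag{12}$$
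There are three contributions to bound.

*The gaps of the copy.* The $j$-th call occurs at a stage $t\ge j$, where $\bar b_t\le\sqrt2D_1/\sqrt j$. By Lemma 5, these gaps contribute $\lesssim\sqrt mD_1$.

*Calls when $v>\mu^*$.* The first call contributes at most $\bar b_1\le D_1$. Round the possible positive values of $v-\mu^*$ down to powers of two, and let $X$ be the resulting set. Then $|X|\le q$, and $|X|\le1$ if the known arms are unconstrained.

For a later call in period $r$ with rounded value $x$, (11) and (12) give $(1+\omega_r)\varphi(j/g_r)\ge1+x/\tau_r$. By (6), there are at most
$$g_r(1+\omega_r)^4(1+x/\tau_r)^{-4/3}$$
such calls. Each contributes at most $2x\,2^{-r/2}d_r$. Since $g_r\tau_r2^{-r/2}=\sqrt m/\rho_r$, the expected total is
$$\lesssim\sqrt m\sum_r\frac{d_r}{\rho_r}H_r,\qquad H_r=\sum_{x\in X}\min\{x/\tau_r,\ (x/\tau_r)^{-1/3}\}.$$
The members of $X$ are distinct powers of two, so $H_r\lesssim1$. The $\tau_r$ decrease at least geometrically, so $\sum_rH_r\lesssim|X|$. Consequently $\sum_rH_rd_r/\rho_r$ is at most a constant times the sum of the $|X|$ largest values of $d_r/\rho_r$.

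*Pulls of known arms when $v<\mu^*$.* The known arms are used in order of nonincreasing mean. Thus the loss $x_s=(\mu^*-v)^+$ of the $s$-th known pull is not random and is nondecreasing in $s$. Consider only $s$ with $x_s>0$, and put $r(s)=\lfloor\log_2s\rfloor$.

If this pull is made in period $r$, then $r\ge r(s)$ and (11) fails. By (5) and (12), $x_s\le\tau_r(1+\omega_r^6)$. Markov's inequality and a sum over $r\ge r(s)$ show that the pull is made with probability $\lesssim\min\{1,y_s^{-2}\}$, where $y_s=x_s/\tau_{r(s)}$. Its weight is at most $\bar b_s$. The expected total is therefore
$$\lesssim\sum_s\bar b_s\tau_{r(s)}\min\{y_s,y_s^{-1}\}\le\sqrt m\sum_r\rho_rd_r\max_{s:\,r(s)=r}\min\{y_s,y_s^{-1}\}.$$
Choose a maximizing $s$ for each $r$ that occurs. The chosen values $y_s$ increase by a factor of at least $2^{1/4}$ each time, so the maxima have a bounded sum. The total is $\lesssim\sqrt m\max_r\rho_rd_r$. □

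**THEOREM 1.** *For all nonincreasing weights,*
$$G_0\lesssim B+\sqrt mD_1,\qquad G_1\lesssim B+\sqrt mD_q,\qquad G_2\lesssim B+\sqrt mD_*.$$
*If $m=1$, then also $G_2\lesssim B+D_q$.*

PROOF. If $b_m=0$, use (2). Otherwise, apply Lemma 6 with $\rho_r=D_q/\tilde d_r$. Then $\rho_rd_r\le D_q$, and Lemma 2(i) gives $\sum_{r\in Q}d_r/\rho_r\le6D_q$ for $|Q|\le q$. This proves the bound for $G_1$ and the assertion for $m=1$. For $G_0$, use the last sentence of Lemma 6 with $\rho_r=1$. The general bound for $G_2$ follows from Lemma 4, (2) and (3). □

## 4. Case of exponential distributions.

In this section an arm of mean saving $\mu$ has an exponential cost with expectation $2-\mu$. Let $N_i(T)$ be the number of pulls of arm $i$ in the first $T$ stages. We begin with the standard change of measure used in [2].

**LEMMA 7.** *Consider two models which differ only in that unknown arm $i$ has mean $0$ in the first and $y\in[0,1]$ in the second. Denote the expectations by $E$ and $E'$. If always $N_i(T)\le M$, then*
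$$E'N_i(T)\le EN_i(T)+\tfrac12My\sqrt{EN_i(T)}.$$

PROOF. With $z=y/(2-y)\le y$, the Kullback–Leibler divergence of one observation is $z-\log(1+z)\le y^2/2$. By the chain rule, the divergence of the first $T$ stages is at most $y^2EN_i(T)/2$. Pinsker's inequality bounds the total variation distance by $\frac12y\sqrt{EN_i(T)}$. □

Let $P_0$ be the model in which every unknown arm has mean zero. Let $P_y$ be the mixture in which one uniformly chosen unknown arm, called the *special* arm, has mean $y$ and the others have mean zero. Let $\nu$ be the expected number of pulls of unknown arms in the first $T$ stages under $P_0$. Lemma 7 and concavity of the square root give
$$E_yN_{\rm special}(T)\le\frac\nu m+\frac{Ty}2\sqrt{\frac\nu m}.\tag{13}$$

Our first construction constrains only known arms. Take a nonempty set $V$ of at most $q$ nonnegative integers, any two differing by at least $5$. Take numbers $x_r\in(0,1/2]$ which decrease with $r\in V$. For each $r\in V$, provide a known arm of mean $x_r$. Choose the limits so that the arms with indices up to $r$ have total limit $2^{r+4}$, except that the last arm is unconstrained. Any further known arms are unconstrained and have mean zero. If $|V|=1$, no arm is constrained.

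**LEMMA 8.** *In this configuration, let $r\in V$, $2^r\le T<2^{r+4}$ and $T\le n$. Every strategy satisfies at least one of*
$$E_0R_T\ge\frac m{64}\min\Big\{x_rT,\frac1{x_r}\Big\},\qquad E_{2x_r}R_T\ge\frac{x_rT}4.$$

PROOF. Under $P_0$, each of the best $T$ pulls has mean at least $x_r$, while the unknown arms have mean zero. Hence $E_0R_T\ge x_r\nu$. This gives the first inequality unless
$$\nu/m\le\min\{T/8,\ 1/(64x_r^2)\}.$$
In that case (13), with $y=2x_r$, shows that the special arm is pulled at most $T/4$ times in expectation.

The known arms with means greater than $x_r$ have total limit at most $2^{r-1}\le T/2$, and the special arm is unconstrained. For $x_r\le x<2x_r$, the integrand in Lemma 1(ii) therefore has expectation at least $T-T/2-T/4$. This gives the second inequality. □

In Lemma 8, each time scale needs its own alternative model. If the unknown arms are constrained, a single prior is difficult at a whole range of scales.

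**LEMMA 9.** *Let $m\ge2$. Give each unknown arm the limit $k\ge1$, and give every known arm mean zero. Let $\mu_1,\dots,\mu_m\in[0,1]$ be independent, with*
$$P(\mu_i>x)=F(x)=\varepsilon\min\Big\{1,\frac{\varepsilon^2}{kx^2}\Big\}\quad(0<x<1),\qquad\varepsilon=\frac1{10}.$$
*Under this prior, every strategy satisfies $ER_T\gtrsim\sqrt{mT}$ for all $T\le n$ such that $\max\{k,m\}/4\le T\le mk/2$.*

PROOF. Put $x_0=\varepsilon\sqrt{m/T}$ and fix $x\in[x_0,2x_0]$. Then $x<1$ and $kx^2\ge2\varepsilon^2$. Writing $F=F(x)$ and $k'=\min\{k,T\}$, we have
$$\varepsilon T/4\le mkF\le\varepsilon T,\qquad k'\ge k/4,\qquad T\le mk'/2.\tag{14}$$

The number $M$ of arms with mean greater than $x$ is binomial with parameters $m$ and $F$. Since $k'\le T$,
$$\min\{T,kM\}\ge k'M-\frac{k'^2M(M-1)}T.$$
Indeed, this is clear if $k'M\le T$, and otherwise $k'M-T\le k'(M-1)\le k'(M-1)\,k'M/T$. Taking expectations and using (14),
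$$E\min\{T,S(x)\}\ge(1-\varepsilon)\,mk'F.\tag{15}$$

Let $\nu_i=E[N_i(T)\mid\mu_i=0]$. As $P(\mu_i=0)=1-\varepsilon$, we have $\sum_i\nu_i\le T/(1-\varepsilon)$. Apply Lemma 7 with the other means fixed, and then average over them. This gives
$$E[N_i(T)\mid\mu_i=y]\le\nu_i+\tfrac12k'y\sqrt{\nu_i}.$$
Also $E[\mu_i;\mu_i>x]=xF+\int_x^1F(z)\,dz\le2xF$. By the Cauchy–Schwarz inequality and (14),
$$EN(x,T)\le\frac{FT}{1-\varepsilon}+k'xF\sqrt{\frac{mT}{1-\varepsilon}}\le mk'F\Big\{\frac1{2(1-\varepsilon)}+\frac{2\varepsilon}{\sqrt{1-\varepsilon}}\Big\}\le0.8\,mk'F.$$

With (15), this shows that the integrand in Lemma 1(ii) has expectation at least $0.1\,mk'F\ge T/1600$. Integrating over $[x_0,2x_0]$ gives $ER_T\ge\sqrt{mT}/16000$. □

The next theorem is the main result.

**THEOREM 2.** *For all nonincreasing weights,*

*(i) $G_0\asymp B+\sqrt mD_1$;*

*(ii) $G_1\asymp B+\sqrt mD_q$;*

*(iii) if $m\ge2$, then*
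$$\frac{\log m}{\log n}\,(B+\sqrt mD_*)\ \lesssim\ G_2\ \lesssim\ B+\sqrt mD_*;$$

*(iv) if $m=1$, then $G_2\asymp G_1\asymp D_q$.*

*All the lower bounds hold with exponential costs.*

PROOF. The upper bounds are in Theorem 1, where $B=d_0\le D_q$ if $m=1$.

*The first stages.* Take all arms unconstrained and all known means zero. Under $P_{1/2}$ and for $T<m$, (13) shows that the special arm is pulled at most $3T/4$ times in expectation. Thus $ER_T\ge T/8$, and (1) gives
$$G_0\ge\frac18\sum_{T<m}(b_T-b_{T+1})T=\frac{B-mb_m}8.\tag{16}$$
This proves the theorem if $b_m=0$. Assume now that $b_m>0$.

*Constraints on known arms.* By Lemma 2(i), some set of at most $q$ peaks has $\sum d_r^2\ge D_q^2/6$. One of its residue classes modulo $5$ has $\sum d_r^2\ge D_q^2/30$. On this class put
$$x_r=\alpha\lambda_rD_q/d_r,\qquad\alpha=1/720.$$
These numbers decrease with $r$, since $d_r=\tilde d_r$ at a peak.

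Discard the indices with $x_r>1/2$. For such an index, (4) and $d_r\le2^{r/2}b_m$ give
$$d_r^2\le D_q^2\min\{2\lambda_r^{-2},\ 4\alpha^2\lambda_r^2\}.$$
The sum of the minimum over all $r$ is bounded by two geometric series of ratio $1/2$, each with largest term at most $\sqrt8\,\alpha$. It is thus at most $12\alpha=1/60$. The remaining set $V$ satisfies
$$D_q^2/60\le\sum_{r\in V}d_r^2\le D_q^2.$$

Use the configuration of Lemma 8. For $r\in V$, give $P_{2x_r}$ the prior probability $d_r^2/(2D_q^2)$. Give the remaining probability, at least $1/2$, to $P_0$. For $r\in V$, $2^r\le T<2^{r+4}$ and $T\le n$, Lemma 8 yields
$$ER_T\ge\min\Big\{\frac{mx_rT}{128},\ \frac m{128x_r},\ \frac{d_r^2x_rT}{8D_q^2}\Big\}\gtrsim\sqrt{m2^r}\,\frac{d_r}{D_q}.$$
These ranges of $T$ are disjoint. By (2) and Lemma 2(ii),
$$G_1\gtrsim\sqrt m\sum_{r\in V}\frac{d_r^2}{D_q}\gtrsim\sqrt mD_q.$$

The same construction with $D_1$ in place of $D_q$ has $|V|=1$, so $G_0\gtrsim\sqrt mD_1$. Together with (4) and (16), this gives $G_0\gtrsim B$. Parts (i), (ii) and (iv) follow.

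*Constraints on unknown arms.* Apply Lemma 9 with unconstrained known arms and $k=m^j$, for $1\le j\le J=\lfloor\log_m(4n)\rfloor$. The intervals $[m^j/4,\ m^{j+1}/2]$ cover $[m,n]$, and $\delta_T=0$ outside $[m,n]$. One interval therefore carries at least a fraction $1/J$ of $\sum_T\delta_T\sqrt T$. By (2) and (3), $G_2\gtrsim\sqrt mD_*/J$. Since $J\le3\log n/\log m$ and $G_2\gtrsim B$, (iii) follows. □

Apart from the common term $B$, the three problems are thus governed by the maximum of the $d_r$, the Euclidean norm of their $q$ largest values, and their sum. Part (iii) gives the exact order when $n\le m^\kappa$, with constants depending on $\kappa$. If $b_1=b_m$, then $\bar b_t=b_t$ and (4) absorbs $B$, which gives the formulas of Section 1. In the two-armed model of [8], all three quantities have order $\max_t\sqrt t\,b_t$.

**Remark.** The lower bounds are Bayes bounds for explicit priors, so they apply also to strategies computed exactly by dynamic programming for those priors. The priors are not the conjugate gamma priors used in [7] and [8].

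The strategies used for $G_0$ and for the upper bound in (iii) do not depend on the weights. The strategy used for $G_1$ does. The next theorem shows that this dependence is necessary and measures its value.

**THEOREM 3.** *Consider configurations in which the unknown arms are unconstrained.*

*(i) Each such configuration has one strategy whose regret is $\lesssim q^{1/4}G_1$ for all nonincreasing weights and all distributions satisfying $A_1$ and $A_2$.*

*(ii) If $n\ge64^qm$, there is such a configuration in which every strategy that does not depend on the weights has regret $\gtrsim q^{1/4}G_1$ for some nonincreasing weights and some exponential distributions.*

PROOF. For (i), take $\rho_r=q^{1/4}$ in Lemma 6. Use $\sum_{r\in Q}d_r\le\sqrt q\,D_q$ and Theorem 2(ii).

For (ii), let $r_0$ be the least integer with $2^{r_0}\ge4m\sqrt q$. Use the configuration of Lemma 8 with
$$V=\{r_0,\ r_0+5,\ \dots,\ r_0+5(q-1)\},\qquad x_r=q^{1/4}\lambda_r.$$
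Then $x_r\le1/2$ and $2^r\le n$ for $r\in V$.

Suppose that the second inequality of Lemma 8 holds at $T=2^r$ for some $r\in V$. For the weights $b_t=\mathbf 1\{t\le T\}$, the regret in some model is then at least $q^{1/4}\sqrt{mT}/4$. For these weights, Lemma 4 gives $G_1\lesssim\sqrt{mT}$.

Otherwise, $E_0R_{2^r}\ge q^{-1/4}\sqrt{m2^r}/64$ for every $r\in V$. Take
$$b_t=\sum_{r\in V}2^{-r/2}\,\mathbf 1\{t\le2^r\}.$$
By (1), the regret under $P_0$ is at least $q^{3/4}\sqrt m/64$. Since $b_t\le4/\sqrt t$, we have $B\le8\sqrt m$ and $d_r\le4$, so $G_1\lesssim\sqrt{mq}$. □

We turn to special weights. Let $\gamma_j=\beta_1+\cdots+\beta_j$. Positive weights are *regular* if $\gamma_{j-1}/\gamma_j$ is nondecreasing in $j$. Equal, geometric and flowtime weights are regular.

**THEOREM 4.** *For positive, nonincreasing, regular weights,*
$$G_0\asymp G_1\asymp G_2\asymp\min\{\gamma_n,\ \sqrt{m\beta_n\gamma_n}\}.$$

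PROOF. Put $L=\gamma_n/\beta_n$. Clearly $G_2\le\gamma_n$. By (1) and Lemma 4,
$$G_2\lesssim\sqrt m\sum_t\frac{b_t}{\sqrt t}\le\sqrt m\Big(2\beta_n\sqrt L+\frac{\gamma_n}{\sqrt L}\Big)=3\sqrt{m\beta_n\gamma_n}.$$

Regularity implies $\beta_j/\gamma_j\ge1/L$ for all $j$. For $t=\lceil L/2\rceil$, it follows that
$$b_t\ge\{\gamma_n-(t-1)\beta_n\}/L\ge\beta_n/2.$$
If $t<m$, then $B\ge\gamma_n/4$. If $t\ge m$, then $D_1\gtrsim\sqrt t\,b_t\gtrsim\sqrt{\beta_n\gamma_n}$. Theorem 2(i) completes the proof. □

For the flowtime weights $\beta_j=j$, a particular configuration is of interest. Let there be $m\ge2$ classes of $k$ exponential jobs, with $n=mk$, mean processing times in $[1,2]$ and no known jobs. Then (1) equals $\sum_{T\le n}ER_T$. Lemma 4 bounds every term from above, and Lemma 9 bounds the terms with $mk/4\le T\le mk/2$ from below. The minimax excess flowtime without preemption is therefore $\asymp m^2k^{3/2}$.

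The weights $b_t=t^{-1/2}$ give the largest possible separation. For them $B\asymp\sqrt m$, the $d_r$ increase geometrically while $2^r<m$, and $d_r=1$ for $m\le2^r\le n$. Table 1 lists the resulting orders.

Table 1. Orders of the minimax regret for $m\ge2$, $n=m^2$ and $q>\log_2n$.

| $b_t$ | $G_0$ | $G_1$ | $G_2$ |
|---|---|---|---|
| $1$ | $m^{3/2}$ | $m^{3/2}$ | $m^{3/2}$ |
| $n-t+1$ | $m^{7/2}$ | $m^{7/2}$ | $m^{7/2}$ |
| $t^{-1/2}$ | $\sqrt m$ | $\sqrt{m\log n}$ | $\sqrt m\,\log n$ |

At most $1+\log_2n$ of the $d_r$ are nonzero. Hence Theorems 1 and 2 give $G_1\lesssim\sqrt{1+\log n}\;G_0$ and $G_2\lesssim(1+\log n)\,G_0$ for all $m\le n$, all $q$ and all nonincreasing weights. The last row of Table 1 attains both bounds.
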